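# Moving Average Procedures for Quickest Changepoint Detection in Gaussian Multistream Models: Lower Bounds, Optimal Weights and an Arctangent Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tartakovsky and Spivak conjectured that the multistream finite moving average (FMA) procedure is asymptotically optimal. We study this question for $N$ Gaussian streams, when the information number of the change is only known to lie in an interval $[I_0,I_1]$. For a constant signal, the conjecture holds at each fixed change point. It fails when the delay is averaged over a diffuse geometric prior or maximized over change points. For these two risks we find the best first-order efficiency of any procedure that decides from the current outputs of $mN$ time-invariant linear filters, with arbitrary weights and alarm sets. It is the least possible sum of the $m$ largest eigenvalues of a weighted Ornstein–Uhlenbeck covariance. As a consequence, the number of moving averages per stream needed for efficiency $E<1$ is $\lceil (2\pi)^{-1}\log(I_1/I_0)\tan(\pi E/2)\rceil$ or one more. For signals that grow as the $a$-th power of the time since the change, the loss of efficiency is positive for every $m$. It is asymptotic to an explicit constant times $m^{-(2a+1)}$ as $m\to\infty$.

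## 1 Introduction

Moving averages are standard change detectors in quality control, radar and optical surveillance. They are cheap to compute and need no estimate of the signal intensity. This matters when many streams are monitored and neither the affected streams nor the size of the change is known.

Tartakovsky and Spivak [20] proved that mixture Shiryaev–Roberts (SR) procedures are first-order optimal in general multistream models. In Remark 3 of their Section 6.1 they conjectured that the much simpler multistream FMA procedure is also asymptotically optimal. For a Gaussian mean shift, that procedure keeps one moving sum per stream. One could try to improve it by weighting the observations, adding windows, mixing streams, or changing the fusion rule. We ask how much all these improvements together can achieve.

Charts based on weighted sums were studied by Lai [10]. Lai [11] showed that a moving sum is first-order minimax if its length is matched to a known information number, and he used windows of geometrically increasing lengths for an unknown parameter. Srivastava and Wu [19] evaluated the loss of the exponentially weighted chart. Nikiforov [16] and Han et al. [7] analyzed banks of charts, each tuned to one size of change. FMA rules for transient changes, where the duration of the change suggests the window, are treated in [6, 18]. For non-stationary signals, the first-order optimal window-limited procedures of Liang, Tartakovsky and Veeravalli [13] and of Huang, Lee and Xie [8] use a number of statistics that diverges as false alarms become rare.

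It is thus well understood that one rectangular window suits one size of change. However, these works evaluate particular schemes. We know of no earlier bound that holds for all weights and all fusion rules with a given number of moving averages.

In the present paper, the efficiency of a procedure is the limiting ratio of the optimal delay to its average (or maximal) delay, in the worst case over changes with information number in $[I_0,I_1]$. The noise is Gaussian, and the numbers of streams and filters are fixed while the false alarm probability tends to zero. For a constant signal, put $L=\log(I_1/I_0)$. We prove the following.

* The FMA procedure of [20] has efficiency at most $e^{-L/2}$. With a suitable window it is nevertheless optimal at each fixed change point, because the alarm then comes before the window has filled.
* The best efficiency with one arbitrarily weighted average per stream is exactly $4/(4+L)$.
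* The best efficiency $\mathcal E$ with $m$ averages per stream is given by an eigenvalue formula. It is approached by using the same weights in each stream and adding squares, so mixing streams does not help. For all $m$ and $L$,
$$
\frac2\pi\arctan\frac{2\pi(m-1)}{L}<\mathcal E\le\frac2\pi\arctan\frac{2\pi m}{L}.
$$

For polynomially growing signals, we obtain the sharp asymptotics of $1-\mathcal E$ as $m\to\infty$.

Several of our tools are classical. Maximin linear statistics go back to Abelson and Tukey [1] and Gastwirth [5]. Bounding the error of approximation by subspaces through covariance eigenvalues is Ismagilov's method [9]. Relaxing projections to positive contractions is standard in maximin principal component analysis [17], and our Fourier estimate of eigenvalue sums is the argument of Li and Yau [12].

The sequential problem has an additional difficulty: a detector need not match the signal at its deadline, only at some earlier time. Lemma 1 shows that, for constant signals, this freedom gives no advantage.

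Section 2 sets up the problem and develops the asymptotic theory. Section 3 applies it to the FMA conjecture and gives a numerical example. Section 4 contains remarks and open problems.

## 2 Asymptotic Theory of Linear Multistream Detection Procedures

### 2.1 The Model and Basic Notation

We observe vectors $\mathbf X_n=(X_n(1),\dots,X_n(N))$ of the form
$$
\mathbf X_n=\mu\,(n-\nu)^a\,\mathbb 1_{\{n>\nu\}}+\boldsymbol\xi_n,\qquad n\ge1. \tag{1}
$$
Here the $\boldsymbol\xi_n$ are independent standard normal vectors, $a\ge0$ is known, and $\nu\in\{0,1,\dots\}$ is the change point. The amplitude vector $\mu\in[0,\infty)^N$ is unknown, and its support is the set of affected streams. For $a=0$ this is the example of [20, Section 3.1] with white noise and a constant signal. For $a>0$ we measure the age of the signal from the change point.

Write $\mathsf P_{k,\mu}$ for the law when $\nu=k$, and $\mathsf P_\infty$ for the law with no change. Put
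$$
c=2a+1,\qquad I_\mu=\frac{|\mu|^2}{2c}.
$$
The first $n$ post-change observations carry Kullback–Leibler information asymptotic to $I_\mu n^c$. For fixed $0<I_0<I_1<\infty$, let
$$
\mathcal M=\{\mu\in[0,\infty)^N:\ I_0\le I_\mu\le I_1\},\qquad L=\frac1c\log\frac{I_1}{I_0}.
$$

### 2.2 Efficiency Criterion

Let $b=|\log\alpha|$. Unless stated otherwise, limits are taken as $\alpha\to0$. The change point has the geometric prior $\pi_k=\varrho(1-\varrho)^k$, where $\varrho=\varrho_\alpha$ satisfies
$$
b\varrho\to0,\qquad |\log\varrho|=o(b). \tag{2}
$$
Model (1) and condition (2) are assumed in all theorems. As in [20], $\mathbb C_\pi(\alpha)$ is the class of stopping times with $\sum_k\pi_k\mathsf P_\infty(T\le k)\le\alpha$. The conditional and average delays are
$$
\mathsf{EDD}_{k,\mu}(T)=\mathsf E_{k,\mu}[T-k\mid T>k],\qquad
\mathsf{ADD}_\mu(T)=\mathsf E^\pi_\mu[T-\nu\mid T>\nu].
$$

By [20, Theorems 1 and 5], the optimal delay at a fixed $k$ is asymptotic to
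$$
n_\alpha(\mu)=(b/I_\mu)^{1/c},
$$
and the double-mixture SR procedure attains it. With zero head-start, its statistic dominates the same statistic restarted at time $k$, so $\mathsf{EDD}_{k,\mu}\le\mathsf{EDD}_{0,\mu}$. The benchmark $n_\alpha(\mu)$ is therefore attainable uniformly in $k$, without knowledge of $\mu$.

The *efficiency* of a family $T_\alpha\in\mathbb C_\pi(\alpha)$ is
$$
\mathrm{eff}=\inf_{\mu\in\mathcal M}\ \liminf_{\alpha\to0}\frac{n_\alpha(\mu)}{\mathsf{ADD}_\mu(T_\alpha)}. \tag{3}
$$
Note that $\mathsf{ADD}_\mu\le\sup_k\mathsf{EDD}_{k,\mu}$. We prove lower bounds for the smaller risk and upper bounds for the larger one. Hence all results on efficiency also hold with $\sup_k\mathsf{EDD}_{k,\mu}$ in (3).

### 2.3 Linear Detection Procedures

**Definition 1.** A *linear procedure of order $M$* is a stopping time
$$
T=\inf\{n\ge1:\ Y_n\in D_n\},\qquad Y_n=\sum_{j=1}^nH_j\mathbf X_{n+1-j},
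$$
where $H_1,H_2,\dots$ are $M\times N$ matrices and $D_1,D_2,\dots$ are Borel subsets of $\mathbb R^M$. The matrices and sets may depend on $\alpha$ in any way. We denote by $\mathcal E(M)$ the supremum of (3) over families of such procedures in $\mathbb C_\pi(\alpha)$.

The weights need not have finite support, so exponentially weighted charts are included.

For $a=0$, the procedure in the conjecture of [20] is
$$
T^{\rm FMA}=\inf\Big\{n\ge1:\ \sum_{i=1}^N\frac{1}{2\min(n,\ell)}\Big(\sum_{j=\max(1,n-\ell+1)}^nX_j(i)\Big)_+^2\ge h\Big\}. \tag{4}
$$
It is linear of order $N$.

Our upper bounds use the following procedure. Take orthonormal vectors $w_1,\dots,w_m\in\mathbb R^\ell$, set $\mathbf X_n=0$ for $n\le0$, and let
$$
T=\inf\Big\{n\ge1:\ \sum_{i=1}^N\sum_{q=1}^m\Big(\sum_{j=1}^\ell w_q(j)X_{n+1-j}(i)\Big)^2\ge2h\Big\}, \tag{5}
$$
where $\mathsf P(\chi^2_{mN}\ge2h)=\alpha\varrho$. We call this a *$\chi^2$-FMA procedure with $m$ weight sequences*. It has order $mN$, and $h\sim b$ by (2).

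### 2.4 Reduction to an Approximation Problem

#### 2.4.1 Signal Templates

Read backwards from the present, a signal of age $d$ is the sequence
$$
\mathbf s_d=(d^a,(d-1)^a,\dots,1^a,0,0,\dots).
$$
Its continuous analogue in $\mathcal H=L^2(0,\infty)$, and the normalized version of that analogue, are
$$
\phi_t(x)=\sqrt c\,(t-x)^a\mathbb 1_{\{x<t\}},\qquad \zeta_u=e^{-cu/2}\phi_{e^u}.
$$
Thus $\|\phi_t\|^2=t^c$ and $\|\zeta_u\|=1$.

For a time scale $\lambda>0$, embed square-summable sequences isometrically in $\mathcal H$ by $(\iota z)(x)=\sqrt\lambda\,z_{\lceil\lambda x\rceil}$. As $\lambda\to\infty$, uniformly for bounded $d/\lambda$,
$$
\big\|\sqrt c\,\lambda^{-c/2}\,\iota\mathbf s_d-\phi_{d/\lambda}\big\|\to0. \tag{6}
$$

The unitary map $w\mapsto e^{y/2}w(e^y)$ from $\mathcal H$ to $L^2(\mathbb R)$ takes $\zeta_u$ to the translate by $u$ of $\sqrt c\,e^{y/2}(1-e^y)^a\mathbb 1_{\{y<0\}}$. The Fourier transform of this function is a beta integral, so
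$$
\langle\zeta_u,\zeta_v\rangle=\int_{\mathbb R}e^{i\omega(u-v)}f(\omega)\,d\omega,\qquad
f(\omega)=\frac c{2\pi}\left|\frac{\Gamma(a+1)\Gamma(\frac12+i\omega)}{\Gamma(a+\frac32+i\omega)}\right|^2. \tag{7}
$$
The density $f$ is even and decreases in $|\omega|$. This follows factor by factor from
$$
|\Gamma(x+i\omega)|^2=\Gamma(x)^2\prod_{n\ge0}\big(1+\omega^2/(x+n)^2\big)^{-1}.
$$

Let $\Pi_\Omega$ be the orthogonal projection of $\mathcal H$ that keeps the frequencies $|\omega|\le\Omega$ in the variable $y$. Put $\bar f(\Omega)=\int_{|\omega|>\Omega}f$. Then $\|\Pi_\Omega\zeta_u\|^2=1-\bar f(\Omega)$ for all $u$, and Stirling's formula gives
$$
\bar f(\Omega)\sim\frac{\Gamma(a+1)^2}{\pi}\,\Omega^{-c}\qquad\text{as }\Omega\to\infty. \tag{8}
$$
For $a=0$,
$$
\langle\zeta_u,\zeta_v\rangle=e^{-|u-v|/2},\qquad 1-\bar f(\Omega)=\frac2\pi\arctan(2\Omega). \tag{9}
$$

For real $m\ge0$, let $\mathcal Q(m)$ be the set of self-adjoint operators $P$ on $\mathcal H$ with $0\le P\le\mathrm{Id}$ and $\operatorname{tr}P\le m$. Let $G$ be a positive trace-class operator with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. Ky Fan's maximum principle [3] states that
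$$
\kappa_m(G):=\max_{P\in\mathcal Q(m)}\operatorname{tr}(PG)=\sum_{q\ge1}\min\{1,(m-q+1)_+\}\,\gamma_q. \tag{10}
$$
If $m$ is an integer and $\gamma_m>\gamma_{m+1}$, the only maximizer is the projection onto the first $m$ eigenvectors. Both facts follow by writing the trace in an eigenbasis of $G$.

Finally, for a probability measure $\sigma$ on $\mathbb R$, put
$$
G_\sigma=\int\zeta_u\otimes\zeta_u\,d\sigma(u).
$$
Its nonzero eigenvalues are those of the kernel (7) on $L^2(\sigma)$.

#### 2.4.2 Asymptotic Lower Bound for Expected Detection Delay

A linear procedure sees only the projection of the signal onto the span of its weights. The first theorem says that, at some time before each deadline, this projection must have as much energy as the whole signal has at the optimal delay.

**Theorem 1.** *Suppose a family of linear procedures of order $M$ has efficiency greater than $E>0$. Then for any $t_1,\dots,t_r\in[1,e^L]$ there are $P\in\mathcal Q(M/N)$ and numbers $0<s_j\le t_j$ such that*
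$$
\langle P\phi_{s_j},\phi_{s_j}\rangle\ge(Et_j)^c,\qquad j=1,\dots,r. \tag{11}
$$

*Proof.* Choose $E_1\in(E,\mathrm{eff})$ and $\delta>0$ with $(1-\delta)E_1^c>E^c$. Set
$$
\lambda=(b/I_1)^{1/c}/E_1,\qquad \ell=\lceil\lambda e^L\rceil,\qquad \theta_j^2=2cI_1t_j^{-c}.
$$
Let $e_i$ be the $i$-th coordinate vector. Then $\theta_je_i\in\mathcal M$ and $n_\alpha(\theta_je_i)=E_1\lambda t_j$. Also $\ell=O(b)$.

*Step 1: the alarm sets are small.* If $T\in\mathbb C_\pi(\alpha)$, then $(1-\varrho)^n\mathsf P_\infty(T\le n)\le\alpha$. Hence, for small $\alpha$ and $n\le\sqrt b/\varrho$,
$$
\mathsf P_\infty(Y_n\in D_n)\le\mathsf P_\infty(T\le n)\le p:=e^{-b+2\sqrt b}. \tag{12}
$$

*Step 2: the signal seen by the filters.* Let $\mathbf H=(H_1,\dots,H_\ell)$, and let $\mathcal P$ be the orthogonal projection of $\mathbb R^\ell\otimes\mathbb R^N$ onto its row space. Let $P_i$ be the diagonal block of $\mathcal P$ for stream $i$. Then $0\le P_i\le\mathrm{Id}$ and $\sum_i\operatorname{tr}P_i\le M$.

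Let $1\le d\le\ell\le k$. Under both $\mathsf P_\infty$ and $\mathsf P_{k,\mu}$, the vector $Y_{k+d}$ is Gaussian with the same covariance $\Sigma\ge\mathbf H\mathbf H^\top$. Its means are $0$ and $g=\mathbf H(\mathbf s_d\otimes\mu)$, respectively. The Mahalanobis distance $\Delta$ between these laws satisfies
$$
\Delta^2=\sup_x\,(2x^\top g-x^\top\Sigma x)\le\sup_x\,\big(2x^\top g-|\mathbf H^\top x|^2\big)=|\mathcal P(\mathbf s_d\otimes\mu)|^2. \tag{13}
$$
For $\mu=\theta_je_i$, the right side equals $\theta_j^2\langle P_i\mathbf s_d,\mathbf s_d\rangle$.

*Step 3: a necessary condition for timely detection.* We claim that, for all small $\alpha$ and every pair $(i,j)$,
$$
\max_{1\le d\le\lambda t_j}\theta_j^2\langle P_i\mathbf s_d,\mathbf s_d\rangle>2(1-\delta)b. \tag{14}
$$
Otherwise (14) fails for one fixed pair along a sequence $\alpha\to0$. Take $\mu=\theta_je_i$ and $\ell\le k\le\sqrt b/\varrho-\ell$, and let $\Phi$ be the standard normal distribution function. By (12), (13) and the Neyman–Pearson lemma applied to each $Y_{k+d}$,
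$$
\mathsf P_{k,\mu}(T\le k+\lambda t_j)\le p+\ell\,\Phi\Big(\Phi^{-1}(p)+\sqrt{2(1-\delta)b}\Big).
$$
The right side tends to zero, since $\Phi^{-1}(p)\sim-\sqrt{2b}$ and $\ell=O(b)$. By (2), the prior probability of this range of $k$ tends to one. Along the sequence, therefore,
$$
\mathsf{ADD}_\mu(T)\ge(1-o(1))\lambda t_j=(1-o(1))\,n_\alpha(\mu)/E_1.
$$
This contradicts $\mathrm{eff}>E_1$.

*Step 4: rescaling.* Choose $i$ with $\operatorname{tr}P_i\le M/N$, and let $d_j$ attain the maximum in (14). Since $\theta_j^2=2cb(E_1\lambda t_j)^{-c}$,
$$
c\lambda^{-c}\langle P_i\mathbf s_{d_j},\mathbf s_{d_j}\rangle>(1-\delta)(E_1t_j)^c.
$$
By (6), inequality (11) holds with $P=\iota P_i\iota^*$ and $s_j=d_j/\lambda$ once $\alpha$ is small enough. ∎

Since the left side of (11) is at most $t_j^c$, we have in particular $\mathcal E(M)\le1$.

#### 2.4.3 Operating Characteristics of the $\chi^2$-FMA Procedure

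Write $P_V$ for the orthogonal projection onto a subspace $V$.

**Theorem 2.** *Let $V\subset\mathcal H$ have dimension at most $m$, and let $E>0$. Suppose that for every $t\in[1,e^L]$ there is $s\le t$ with*
$$
\|P_V\phi_s\|^2\ge(Et)^c. \tag{15}
$$
*Then for every $E_1\in(0,E)$ there are $\chi^2$-FMA procedures $T_\alpha\in\mathbb C_\pi(\alpha)$ such that*
$$
\sup_k\mathsf{EDD}_{k,\mu}(T_\alpha)\le(1+o(1))\,n_\alpha(\mu)/E_1\qquad\text{for every }\mu\in\mathcal M.
$$
*They use at most $m$ weight sequences if $a=0$, and at most $m+1$ if $a>0$.*

*Proof.* *Step 1: the weights.* Let $s_*\le e^L$ satisfy (15) for $t=e^L$. Whenever $s$ satisfies (15), so does $\min(s,s_*)$, so only values $s\le s_*$ are needed. For such $s$, multiplying the elements of $V$ by $\mathbb 1_{(0,s_*)}$ does not decrease
$$
\|P_V\phi_s\|=\sup_{0\ne v\in V}\langle v,\phi_s\rangle/\|v\|.
$$
We may therefore assume that the elements of $V$ vanish outside $(0,s_*)$.

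Let $\lambda=(b/I_1)^{1/c}/E_1$ and $V_\alpha=\iota^*V$. The operators $\iota\iota^*$ average over cells of length $1/\lambda$ and converge strongly to the identity. Since $V$ is finite-dimensional, $P_{\iota V_\alpha}\to P_V$ in norm.

Fix $\delta\in(0,1)$ with $1+\delta<(E/E_1)^c$. Given $\mu\in\mathcal M$, put $t=(I_1/I_\mu)^{1/c}$, take $s$ from (15), and let $d_\mu=\lceil\lambda s\rceil$. Then $d_\mu\le n_\alpha(\mu)/E_1+1$. By (6) and (15), for small $\alpha$,
$$
|\mu|^2\,\|P_{V_\alpha}\mathbf s_d\|^2\ge2(1+\delta)b \tag{16}
$$
at $d=d_\mu$. We now choose the window length $\ell$ so that (16) also holds for all $d\ge\ell$.

* If $a=0$, take $\ell=\lceil\lambda s_*\rceil$. For $d\ge\ell$ we have $P_{V_\alpha}\mathbf s_d=P_{V_\alpha}\mathbf s_\ell$, and (16) follows from the choice of $s_*$.
* If $a>0$, take $\ell=\lceil C\lambda\rceil$ with $C\ge s_*$, and add the constant vector of $\mathbb R^\ell$ to $V_\alpha$. For $d\ge\ell$, the left side of (16) is then at least $2cI_0\ell^c/(a+1)^2$. This exceeds $4b$ when $C$ is large.

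Use an orthonormal basis of $V_\alpha$ in (5).

*Step 2: false alarms.* The noise part of the vector of filter outputs has covariance at most the identity, including at times $n<\ell$. Under $\mathsf P_\infty$, the threshold is therefore crossed at any given time with probability at most $p=\alpha\varrho$. Hence $\sum_k\pi_k\mathsf P_\infty(T\le k)\le p/\varrho=\alpha$.

Let $q_n=\mathsf P_\infty(T>n)$, with $q_n=1$ for $n\le0$. The statistic at time $n$ is independent of $\{T>n-\ell\}$, so
$$
q_{n-1}-q_n\le p\,q_{n-\ell}.
$$
For small $\alpha$ we have $4p\ell\le1$. Induction on $n$ gives $q_n\ge(1-2p)q_{n-1}$, because the induction hypothesis implies $q_{n-\ell}\le2q_{n-1}$. Consequently,
$$
q_{k-\ell}\le2q_k\qquad\text{for all }k. \tag{17}
$$

*Step 3: the delay.* Consider the times $k+d_\mu+j\ell$, $j\ge0$, under $\mathsf P_{k,\mu}$. By (16), at each of them the mean of the output vector has norm at least $\sqrt{2(1+\delta)b}$. Since $h\sim b$, the probability of staying below the threshold at such a time is at most some $\varepsilon_\alpha\to0$, uniformly in $j$ and $k$.

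The corresponding windows are disjoint and lie after time $k-\ell$. By independence and (17),
$$
\mathsf P_{k,\mu}(T>k+d_\mu+j\ell\mid T>k)\le\frac{q_{k-\ell}}{q_k}\,\varepsilon_\alpha^{j+1}\le2\varepsilon_\alpha^{j+1}.
$$
Thus $\mathsf{EDD}_{k,\mu}(T)\le d_\mu+2\ell\varepsilon_\alpha/(1-\varepsilon_\alpha)$. Since $\ell=O(n_\alpha(\mu))$, the assertion follows. ∎

### 2.5 Optimal Efficiency for Constant Signals

In this subsection $a=0$, so $\phi_t=\mathbb 1_{(0,t)}$. Two obstacles separate Theorems 1 and 2 from a formula for $\mathcal E$. The times $s_j$ are chosen by the detector, and the operator $P$ need not be a projection. The next lemma removes the first obstacle.

#### 2.5.1 A Monotonicity Lemma

**Lemma 1.** *Let $p_j\ge0$ and $0<s_j\le t_j$ for $j=1,\dots,r$. Then, for every real $m\ge0$,*
$$
\kappa_m\Big(\sum_jp_j\,\phi_{s_j}\otimes\phi_{s_j}\Big)\le\kappa_m\Big(\sum_jp_j\,\phi_{t_j}\otimes\phi_{t_j}\Big).
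$$

The difference of the two operators is not positive in general, so the usual monotonicity of eigenvalues does not apply.

*Proof.* Define $A:\mathcal H\to\mathbb R^r$ by $(Aw)_j=\sqrt{p_j}\int_0^{s_j}w$. The operator on the left is $A^*A$. By (10), it suffices to treat integers $1\le m\le\operatorname{rank}A$.

Let $\beta_1\ge\dots\ge\beta_m>0$ be the largest singular values of $A$. Choose orthonormal singular vectors with $Aw_i=\beta_iv_i$ and $A^*v_i=\beta_iw_i$, and put $W_i(x)=\int_0^xw_i$. We show that
$$
U(x)=\sum_{i=1}^mW_i(x)^2
$$
is nondecreasing.

Fix $x\notin\{s_1,\dots,s_r\}$, and let $z=(\sqrt{p_j}\,\mathbb 1_{\{s_j>x\}})_j$. Then
$$
\langle z,v_l\rangle=(A^*v_l)(x)=\beta_lw_l(x).
$$
Let $J$ change the sign of a function on $(0,x)$. Let $J'$ change the sign of the coordinates $j$ with $s_j<x$. Checking the cases $s_j<x$ and $s_j>x$ gives
$$
J'AJw=Aw-2\Big(\int_0^xw\Big)z.
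$$
Hence $\langle J'AJw_i,v_l\rangle=\beta_l\,\big(\delta_{il}-2W_i(x)w_l(x)\big)$, and
$$
\det\big(\langle J'AJw_i,v_l\rangle\big)_{i,l\le m}=\beta_1\cdots\beta_m\Big(1-2\sum_{i=1}^mW_i(x)w_i(x)\Big)=\beta_1\cdots\beta_m\,\big(1-U'(x)\big).
$$
The maps $J$ and $J'$ are orthogonal, so $J'AJ$ has the same singular values as $A$. The matrix above is a compression of $J'AJ$, so its determinant is at most $\beta_1\cdots\beta_m$. Therefore $U'(x)\ge0$. As $U$ is absolutely continuous, it is nondecreasing.

Let $P$ project onto the span of $w_1,\dots,w_m$, so that $\langle P\phi_x,\phi_x\rangle=U(x)$. Then
$$
\kappa_m(A^*A)=\sum_jp_jU(s_j)\le\sum_jp_jU(t_j)\le\kappa_m\Big(\sum_jp_j\,\phi_{t_j}\otimes\phi_{t_j}\Big).\qquad∎
$$

#### 2.5.2 The Exact Value

**Theorem 3.** *Let $a=0$. For every $M\ge1$,*
$$
\mathcal E(M)\le\inf_\sigma\kappa_{M/N}(G_\sigma), \tag{18}
$$
*where the infimum is over probability measures on $[0,L]$. If $M=mN$ with $m$ an integer, equality holds, and the value is approached by $\chi^2$-FMA procedures with at most $m$ weight sequences.*

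*Proof.* Let $0<E<\mathcal E(M)$, and let $\sigma$ have masses $\sigma_j$ at finitely many points $u_j$. Apply Theorem 1 with $t_j=e^{u_j}$, and put $p_j=\sigma_j/t_j$. By (11), (10) and Lemma 1,
$$
E\le\sum_jp_j\langle P\phi_{s_j},\phi_{s_j}\rangle\le\kappa_{M/N}\Big(\sum_jp_j\,\phi_{s_j}\otimes\phi_{s_j}\Big)\le\kappa_{M/N}(G_\sigma).
$$
The map $u\mapsto\zeta_u\otimes\zeta_u$ is uniformly continuous in trace norm, and $\kappa_{M/N}$ is Lipschitz in that norm. The inequality therefore extends to all $\sigma$, which proves (18).

Now let $M=mN$. Take $r\ge m$ and the grid $u_j=jL/r$, $0\le j\le r$. Consider the bilinear payoff $\operatorname{tr}(PG_\sigma)$, where $\sigma$ is a probability measure on the grid and $P\in\mathcal Q(m)$ acts on the span of the $\zeta_{u_j}$. Both strategy sets are convex, compact and finite-dimensional. By the minimax theorem, there is a saddle point $(P^*,\sigma^*)$, with value
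$$
v=\min_j\langle P^*\zeta_{u_j},\zeta_{u_j}\rangle=\operatorname{tr}(P^*G_{\sigma^*})=\kappa_m(G_{\sigma^*})\ge\inf_\sigma\kappa_m(G_\sigma).
$$

We claim that $P^*$ is a projection of rank $m$. The $r+1>m$ vectors $\zeta_{u_j}$ are linearly independent, so the uniform measure on the grid shows that $v<1$. Since $\operatorname{tr}G_{\sigma^*}=1$, the rank of $G_{\sigma^*}$ exceeds $m$.

The nonzero eigenvalues of $G_{\sigma^*}$ are those of the matrix
$$
\Big(\sqrt{\sigma_i^*\sigma_j^*}\;e^{-|u_i-u_j|/2}\Big),
$$
indexed by the support of $\sigma^*$. This is the covariance of a Gaussian Markov chain whose consecutive correlations lie in $(0,1)$. Its inverse is tridiagonal with nonzero entries next to the diagonal, so its eigenvalues are simple [4]. The uniqueness statement after (10) now gives $P^*=P_V$ with $\dim V=m$.

For $t\in[1,e^L]$, choose a grid value $s=e^{u_j}\in[te^{-L/r},t]$. Then
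$$
\|P_V\phi_s\|^2\ge vs\ge ve^{-L/r}t.
$$
Theorem 2 gives $\mathcal E(mN)\ge ve^{-L/r}$. Letting $r\to\infty$ completes the proof. ∎

The proof also gives a design method. The saddle point on the grid solves a semidefinite program, and the weights are the first $m$ eigenfunctions of $G_{\sigma^*}$.

#### 2.5.3 The Arctangent Law

For $0\le E<1$, define
$$
\tau(E)=\frac{L}{2\pi}\tan\frac{\pi E}2.
$$

**Theorem 4.** *Let $a=0$.*

*(i) For every $M\ge1$,*
$$
\mathcal E(M)\le\frac2\pi\arctan\frac{2\pi M}{NL}.
$$

*(ii) For every integer $m\ge1$, the number $\mathcal E=\mathcal E(mN)$ satisfies*
$$
\tau(\mathcal E)\le m\le\tau(\mathcal E)+\mathcal E. \tag{19}
$$
*Hence the least $m$ for which a linear family of order $mN$ attains a given efficiency $E\in(0,1)$ is $\lceil\tau(E)\rceil$ or $\lceil\tau(E)\rceil+1$.*

*(iii) $\mathcal E(N)=4/(4+L)$.*

*Proof.* (i) Let $m=M/N$, and let $\sigma$ be uniform on $[0,L]$. Let $g_1,g_2,\dots$ be orthonormal eigenfunctions of the kernel $L^{-1}e^{-|u-v|/2}$ on $L^2[0,L]$, in decreasing order of eigenvalues. By (7) and (10), $\kappa_m(G_\sigma)=\int Ff$, where
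$$
F(\omega)=\frac1L\sum_q\min\{1,(m-q+1)_+\}\,\Big|\int_0^Lg_q(u)e^{i\omega u}\,du\Big|^2.
$$
Bessel's inequality gives $0\le F\le1$, and Plancherel's identity gives $\int F=2\pi m/L$. Since $f$ decreases in $|\omega|$, the integral $\int Ff$ is largest under these constraints when $F$ is the indicator of $[-\pi m/L,\pi m/L]$. Now use (9) and (18).

(ii) The left inequality in (19) is (i). For the right one, let $E\in(0,1)$ solve $\tau(E)+E=m$, and put $\Omega=\frac12\tan(\pi E/2)$. By (9), $\|\Pi_\Omega\zeta_u\|^2=E$ for all $u$.

Let $Q$ project onto $\operatorname{span}(\zeta_0)\oplus L^2(1,e^L)$, and set $P=Q\Pi_\Omega Q$. Then $0\le P\le\mathrm{Id}$. In the variable $y=\log x$, the second summand is $L^2(0,L)$, and the kernel of $\Pi_\Omega$ equals $\Omega/\pi$ on the diagonal. Hence
$$
\operatorname{tr}P=\|\Pi_\Omega\zeta_0\|^2+\frac{L\Omega}\pi=E+\tau(E)=m.
$$
For $0\le u\le L$, the function $\zeta_u$ is constant on $(0,1)$ and vanishes beyond $e^L$. Thus $Q\zeta_u=\zeta_u$ and $\langle P\zeta_u,\zeta_u\rangle=E$. It follows that $\kappa_m(G_\sigma)\ge E$ for every $\sigma$ on $[0,L]$.

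By the equality in Theorem 3, $\mathcal E\ge E$. Since $\tau(E)+E$ is increasing in $E$, this proves (19).

For the last assertion of (ii), let $E\in(0,1)$ be arbitrary. By (19), efficiency $E$ requires $m\ge\tau(E)$. Conversely, $m\ge\tau(E)+1$ implies $\mathcal E>E$.

(iii) Let $w=1$ on $(0,1)$, $w(x)=1/(2\sqrt x)$ on $(1,e^L)$, and $w=0$ elsewhere. Then $\|w\|^2=1+L/4$, and $\langle w,\zeta_u\rangle=1$ for $0\le u\le L$. So $\kappa_1(G_\sigma)\ge4/(4+L)$ for every $\sigma$.

For $\sigma=(du+2\delta_0+2\delta_L)/(4+L)$, direct integration gives
$$
\int e^{-|u-v|/2}\,d\sigma(v)=\frac4{4+L}\qquad\text{for all }u\in[0,L].
$$
By Schur's test, $\kappa_1(G_\sigma)\le4/(4+L)$. Theorem 3 completes the proof. ∎

### 2.6 The Case of Non-stationary Signals

**Theorem 5.** *Let $a\ge0$. Then $\mathcal E(M)<1$ for every $M$. Moreover, as $m\to\infty$ with $N$, $a$ and $L$ fixed,*
$$
1-\mathcal E(mN)\sim\frac{\Gamma(a+1)^2}{\pi(2a+1)}\Big(\frac{L}{\pi m}\Big)^{2a+1}. \tag{20}
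$$

*Proof.* Since $\mathcal E(M)$ is nondecreasing in $M$, the first assertion follows from (20). For $a=0$, (20) follows from (19). Let $a>0$ and write $\mathcal E=\mathcal E(mN)$. By (8), it suffices to prove
$$
1-\mathcal E^c\sim\bar f(\pi m/L).
$$

*Upper bound on the loss.* Fix $\delta\in(0,1)$, and put
$$
\eta=\frac{L+2\delta}{m-2},\qquad \Omega=\frac{(1-\delta)\pi}{\eta}.
$$
Let $V$ be spanned by the vectors $\Pi_\Omega\zeta_{n\eta}$ with $n\in\mathbb Z$ and $n\eta\in[-\delta,L+\delta]$. Then $\dim V\le m-1$.

Choose a real Schwartz function $g$ whose Fourier transform $\int g(x)e^{-i\xi x}dx$ equals one for $|\xi|\le(1-\delta)\pi$ and vanishes for $|\xi|\ge\pi$. Poisson summation gives
$$
e^{i\omega u}=\sum_ng(u/\eta-n)\,e^{i\omega n\eta}\qquad\text{for }|\omega|\le\Omega.
$$
Therefore
$$
\Pi_\Omega\zeta_u=\sum_ng(u/\eta-n)\,\Pi_\Omega\zeta_{n\eta}.
$$
For $u\in[0,L]$, the terms with $n\eta\notin[-\delta,L+\delta]$ have $|u/\eta-n|\ge\delta/\eta$. Their total norm decays faster than every power of $m$. Since $V$ lies in the range of $\Pi_\Omega$,
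$$
\sup_{0\le u\le L}\big(1-\|P_V\zeta_u\|^2\big)\le\bar f(\Omega)+o(m^{-c}).
$$
Theorem 2, with $s=t$, gives $1-\mathcal E^c\le\bar f(\Omega)+o(m^{-c})$. As $\delta$ is arbitrary, (8) yields
$$
1-\mathcal E^c\le(1+o(1))\,\bar f(\pi m/L). \tag{21}
$$

*Lower bound on the loss.* Let $E=\mathcal E-m^{-2c}$. By (21), $|\log E|=O(m^{-c})$. Put
$$
r=\lceil m^{1+a}\rceil,\qquad Z=m^{1+a/2},\qquad u_j=jL/r\quad(1\le j\le r).
$$
Apply Theorem 1 with $t_j=e^{u_j}$, and write $s_j=e^{v_j}$. Since $P\le\mathrm{Id}$, inequality (11) implies
$$
u_j-|\log E|\le v_j\le u_j,\qquad \langle P\zeta_{v_j},\zeta_{v_j}\rangle\ge E^c.
$$
The points $v_j$ are thus separated by at least $\epsilon=L/r-|\log E|$. Because $1+a<c$, we have $\epsilon\sim L/r$.

Let $\sigma$ be uniform on the points $v_j$. Let $g_1,\dots,g_m\in\mathbb R^r$ be leading orthonormal eigenvectors of the Gram matrix of the $\zeta_{v_j}$. Then
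$$
E^c\le\kappa_m(G_\sigma)=\int Ff,\qquad F(\omega)=\frac1r\sum_{q=1}^m\Big|\sum_jg_q(j)e^{i\omega v_j}\Big|^2,
$$
and $0\le F\le1$ by Bessel's inequality.

We use the following inequality of Montgomery and Vaughan [15]. If the real numbers $v_j$ are $\epsilon$-separated, then
$$
\int_{-Z}^Z\Big|\sum_jx_je^{i\omega v_j}\Big|^2d\omega\le\Big(2Z+\frac{2\pi}\epsilon\Big)\sum_j|x_j|^2.
$$
It gives $\int_{-Z}^ZF\le2\Omega'$, where
$$
\Omega'=\frac mr\Big(Z+\frac\pi\epsilon\Big)\sim\frac{\pi m}L.
$$
As $f$ decreases in $|\omega|$, it follows that $\int Ff\le1-\bar f(\Omega')+\bar f(Z)$. By (8), $\bar f(Z)=o(m^{-c})$. Hence
$$
1-E^c\ge(1-o(1))\,\bar f(\pi m/L).
$$
Since $\mathcal E^c-E^c=O(m^{-2c})$, this matches (21). ∎

## 3 Examples

### 3.1 The Multistream FMA Procedure

The conjecture in [20] does not name a criterion. The theorems of that paper concern fixed change points, while its concluding remarks also discuss the minimax setting. For a constant signal, the two criteria give opposite answers.

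**Corollary 1.** *Let $a=0$.*

*(i) Take $\ell=\lceil2b/I_0\rceil$ and $\mathsf P(\chi^2_N\ge2h)=\alpha\varrho$ in (4). Then $T^{\rm FMA}\in\mathbb C_\pi(\alpha)$, and $\mathsf{EDD}_{k,\mu}(T^{\rm FMA})\sim b/I_\mu$ for each fixed $k$ and each $\mu\in\mathcal M$.*

*(ii) For every choice of $\ell$ and $h$ that puts (4) in $\mathbb C_\pi(\alpha)$, its efficiency is at most $\sqrt{I_0/I_1}$. The same bound holds for every linear procedure whose outputs are the $N$ moving sums over a common window.*

*Proof.* (i) The false alarm bound and (17) follow as in Step 2 of the proof of Theorem 2. Fix $k$ and $\delta\in(0,1)$, and let $d=\lceil(1+\delta)b/I_\mu\rceil$. For small $\alpha$ we have $k+d\le\ell$.

At time $k+d$, the vector of standardized sums has the nonnegative mean $\mu d/\sqrt{k+d}$. Its squared norm is asymptotic to $2(1+\delta)b$. At all times $n\ge k+\ell$, the squared norm of the mean is at least $4b$.

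Taking positive parts is a contraction, so Step 3 of the same proof gives $\mathsf{EDD}_{k,\mu}\le d+o(\ell)$. Now let $\delta\to0$. The matching lower bound is [20, Theorem 1].

(ii) For these filters, the operator $P$ constructed in Theorem 1 is the projection onto $\mathbb 1_{(0,l)}$ for some $l>0$. Thus
$$
\langle P\phi_s,\phi_s\rangle=\min(s,l)^2/l.
$$
Taking $t_1=1$ and $t_2=e^L$ in (11) gives $E\le1/l$ and $Ee^L\le l$. Multiplying, we obtain $E^2\le e^{-L}$. ∎

The loss in (ii) occurs even if the amplitude is known. For these filters $\mathcal P=P_1\otimes\mathrm{Id}$, so the right side of (13) depends on $\mu$ only through $|\mu|$. The proof therefore applies to any two changes with information numbers $I_0$ and $I_1$. In particular, suppose every affected stream has the same known amplitude, and between $1$ and $K$ streams are affected. Then the worst-case efficiency over these changes is at most $K^{-1/2}$.

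### 3.2 Amplitude Known Within a Factor of Ten

Let $a=0$ and $I_1/I_0=100$. By Corollary 1, the procedure (4) has efficiency at most $0.1$. Theorem 4 gives the following values for optimal weights. They are computed from the formulas and are limits as $\alpha\to0$.

| Moving averages per stream | Best efficiency |
|---|---|
| 1 | $4/(4+\log100)\approx0.465$ |
| 2 | between 0.677 and 0.777 |
| 4 | between 0.854 and 0.885 |
| 8 | between 0.934 and 0.942 |

Here $\tau(0.9)\approx4.63$. Efficiency $0.9$ is therefore impossible with four averages per stream and attainable with six.

## 4 Concluding Remarks and Future Challenges

### 4.1 Remarks

1. For constant signals and fixed $M$, Theorem 4(i) shows that $\mathcal E(M)\to0$ as $I_1/I_0\to\infty$. Over the unrestricted range of amplitudes in [20, Section 3.1], every linear family of fixed order has worst-case efficiency zero. The mixture SR procedure remains optimal at each amplitude.

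2. Combining the filter outputs matters. For $a=0$, one may split $[0,L]$ into $m$ equal parts and give each part its own best single filter. By Theorem 4(iii), this guarantees a loss asymptotic to $L/(4m)$. Joint design gives $L/(\pi^2m)$, and no linear procedure of order $mN$ does better to leading order.

3. The lower bounds concern decisions based on the current outputs of time-invariant filters. They do not apply to nonlinear recursions such as CUSUM and SR [2, 14], or to rules that store past filter outputs.

### 4.2 Future Challenges

1. For $a>0$, the optimal efficiency is determined here only asymptotically in $m$. An analogue of Lemma 1 for the templates $(t-x)_+^a$ would give the bound $\mathcal E(M)^c\le1-\bar f(\pi M/(NL))$ for every $M$. We do not know whether this analogue holds.

2. For $m\ge2$, we have no closed form for the least favorable measure in (18).

3. All results here are for Gaussian noise. The optimal efficiency for other noise distributions remains open, as does the fixed-change-point version of the conjecture in the general models of [20].
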